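\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pay}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\giv}{\,\|\,}

\begin{document}

\title{Secure Garbling: A Blackwell Theorem for Finite Information Technologies in Dynamic Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize when one finite information technology gives a principal at least as much as another in every dynamic contracting problem. The principal commits, communicates privately, and chooses payments from a polyhedron containing zero. She faces Bayesian incentive and interim participation constraints under a full-support prior on initial types. Problems have arbitrary payoffs and may include independent private shocks and hidden actions that do not affect the technology. With vanishing slack in the constraints, one technology dominates another if and only if it can be \emph{securely garbled} into it: a single garbling reproduces the other technology, and every deviation that payments cannot deter can be simulated under that technology. No slack is needed when fines are bounded, or when transfers are unrestricted and the dominating technology satisfies a rank condition. In the latter case, the better technology is more informative jointly and less informative to each agent, under one coupling. As an application, unverifiable signals can always replace the principal's evidence exactly when there are at least two agents under unrestricted transfers, three under budget balance, or four under bounded fines.

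\medskip\noindent\textbf{JEL Classification:} D82, D83, D86, C73.

\noindent\textbf{Keywords:} dynamic mechanism design, comparison of experiments, endogenous information, hidden actions, institutional dominance, secure computation.
\end{abstract}

\section{Introduction}

For a single decision maker, \citet{B53} shows that one experiment is better than another in every problem exactly when it can be garbled into it. A principal who chooses an information technology for an organization cannot use this test. Some signals go to agents, who may misreport them or act on them. The signals also depend on actions that she does not see. More information can then make her worse off.

\citet{Ta} formulates this choice in a dynamic model with private information and hidden actions. His Theorem~6 gives a sufficient condition for one technology to be more valuable: it must replicate the other's joint law of disclosures and private signals after every history, with corresponding beliefs. \citet{Tb} gives a static counterpart. These results leave open which comparisons hold in all problems, and hence what takes the place of Blackwell's theorem. We answer this question for finite technologies, with private communication, Bayesian Nash incentives, and a full-support prior on initial types. The comparison ranges over all payoffs, all additional hidden actions that leave the technology unaffected, and all independent private shocks.

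First, Theorem~\ref{thm:main} shows that $\Y'$ dominates $\Y$ if and only if $\Y$ is a \emph{secure garbling} of $\Y'$. The principal must be able to turn reports about $\Y'$ into signals of $\Y$ as they arrive. Moreover, whatever an agent can do and learn by a \emph{concealable} deviation against this garbling, he must be able to do and learn under $\Y$. The payment restrictions, which may be any polyhedron containing zero, determine which deviations are concealable. The criterion is a finite linear system in which no preferences appear. Values are taken in the limit of vanishing slack in the constraints. When fines are bounded, the theorem also holds without slack.

Second, Theorem~\ref{thm:two} makes the criterion explicit when transfers are unrestricted and $\Y'$ satisfies a rank condition, which is generic if signal sets are rich enough. Dominance, with or without slack, then holds exactly when one coupling makes $\Y'$ more informative to all parties together and less informative to each agent alone.

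Third, we apply the criterion. We determine when observing actions is worthless under unrestricted transfers, and how many agents are needed for unverifiable signals to replace the principal's own evidence. We also extend the characterization with vanishing slack to an infinite horizon, with continuous payoffs and payments settled in finite time.

The main difficulty is necessity. The principal may redesign her mechanism for each problem, and dominance compares only her optimal payoffs. We turn a hyperplane that certifies the absence of a secure garbling into one contracting problem in which every mechanism under $\Y'$ does badly, whatever fines it uses.

\paragraph{Related literature.}
The first strand compares information in agency problems \citep{Gj82,K95}. \citet{X26} characterizes the comparison of performance measures in static moral hazard. \citet{WZa} compare a principal's signals when several agents are rewarded from a common pool. \citet{WZb} compare a sender's evidence structures under mediation. We compare technologies that jointly generate the principal's evidence and several agents' unverifiable signals, over time and under hidden actions. Our class of problems is also different, so our criterion does not replace theirs on their domains.

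A second strand compares information structures in games \citep{G00,LRS10,LRS13,BM16} and in sequential decisions \citep{Gr96}. One half of the condition in Theorem~\ref{thm:two} is a dynamic form of the individual sufficiency of \citet{BM16}. Enlarging problems by auxiliary variables to obtain a garbling theorem has a precedent in \citet{Sh05}.

The third strand is secure computation. The idea of a simulator is from cryptography \citep{GMW87}, and the agent who follows instructions in our necessity proof adapts the dummy adversary of \citet{C01}. \citet{G98}, \citet{L03}, and \citet{HP08} relate the security of a \emph{given} protocol to its performance in all games or environments. Here no protocol is given. Its existence is deduced from optimal values, and the deviations that it must withstand are derived from the payment restrictions.

Finally, Lemma~\ref{lem:fines} uses the duality between transfers and undetectable or unattributable deviations found in \citet{CM88}, \citet{RO10}, and \citet{R12}. Rare audits backed by large fines appear in \citet{LM93} and \citet{R12}. \citet{Z23} uses disclosures that are individually uninformative and jointly revealing. The encodings in Section~\ref{sec:soft} are standard secret sharing \citep{S79,MS81,OK96}.

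Section~2 describes the environment and Section~3 defines secure garbling. Section~4 proves the characterization, and Section~5 gives its explicit form. Section~6 contains applications and the infinite horizon. Section~7 concludes.

\section{Economic Environment and Mechanisms}

\subsection{Information technologies}

There is a principal, indexed by $0$, and a set $N=\{1,\dots,n\}$ of agents. The subscript $-i$ includes the principal. The horizon $T$ is finite until Section~\ref{sec:infinite}. All sets of types, states, signals, shocks, and actions are finite.

Agent $i$ privately knows an initial type $\tau_i\in X_{i0}$. The profile $\tau$ has a full-support prior $\pi$, which may be correlated. We write $x_0=\tau$. At each date $1\le t<T$, party $j$ takes an action $x_{jt}\in X_{jt}$. The agents' actions are hidden.

A \emph{causal kernel} is a conditional law of an output sequence given an input sequence, such that the law of the outputs up to any time depends only on the inputs up to that time. Equivalently, it is a product of one-step kernels. We mark its inputs by a double bar. Causal kernels on given sets form a polytope, and compositions of causal kernels are causal.

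An \emph{information technology} is a causal kernel
\[
\Y(\theta,z\giv x)=\prod_{t=1}^T\Y_t(\theta_t,z_t\mid\theta^{t-1},z^{t-1},x_0,\dots,x_{t-1}).
\]
Here $\theta_t$ is the payoff-relevant state, $z_{0t}$ is the principal's evidence, and $z_{it}\in Z_{it}$ is agent $i$'s private signal. Superscripts denote sequences up to a date. An evolving private type is a coordinate of $\theta_t$ that is also part of $z_{it}$. We compare two technologies $\Y$ and $\Y'$ with the same prior $\pi$ and the same state and action sets. Their signal sets $Z_{jt}$ and $Z'_{jt}$ may differ.

\subsection{Design problems and values}

Play proceeds through action round $0$, signal round $1$, action round $1$, and so on, ending with signal round $T$. A \emph{design problem} gives each party, in each round, a privately observed \emph{shock} and a set of \emph{side actions}. Either may be trivial. Shocks have full support and are independent of one another, of types, and of the technology's randomness. Side actions do not affect the technology. The principal's side actions are her allocation decisions, and the agents' side actions are hidden.

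The \emph{outcome} consists of $\theta$, $x$, the shocks, and the side actions. The problem specifies payoff functions $u_0,\dots,u_n$ of the outcome. Signals do not enter payoffs, so the same problem can be posed under either technology.

The principal commits to a mechanism $\Gamma$, which may randomize. Each round has four stages.
\begin{enumerate}
\item \textbf{Observation.} Parties observe their shocks. They then observe their types in action round $0$ and their signals in a signal round.
\item \textbf{Reports.} Agents privately report what they have just observed.
\item \textbf{Recommendations.} The mechanism privately recommends side actions and, in action round $t\ge1$, actions $a_{jt}$.
\item \textbf{Actions.} The principal follows her recommendations. Agents choose freely.
\end{enumerate}
We write $a_0$ for the reported type profile and $a=(a_0,\dots,a_{T-1})$. An agent is \emph{honest} if he is truthful and obedient, so that $x_i=a_i$. Such direct mechanisms entail no loss for Bayesian Nash implementation \citep{F86,M86}.

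At the end, the agents pay $p\in\Pay$, where $\Pay\subseteq\R^n$ is a fixed polyhedron containing $0$. Agent $i$ receives $u_i-p_i$ and the principal receives $u_0+\sum_ip_i$. By convexity we may take $p$ to be a function of the mechanism's \emph{record}, meaning everything it has observed and recommended.

Let $K\subseteq\Pay$ be the recession cone of $\Pay$, and let $K^\circ=\{c:c\cdot k\le0\text{ for all }k\in K\}$. There are three leading cases.
\begin{itemize}
\item \emph{Unrestricted transfers:} $\Pay=\R^n$, so $K^\circ=\{0\}$.
\item \emph{Budget balance:} $\Pay=\{p:\sum_ip_i=0\}$, so $K^\circ$ consists of the constant vectors.
\item \emph{Bounded fines:} $\Pay$ is bounded above, so $K^\circ\supseteq\R^n_+$. This covers limited liability and the absence of transfers.
\end{itemize}

A mechanism is \emph{$\varepsilon$-feasible} if, when the others are honest, every type of every agent obtains at least $-\varepsilon$ from honesty and gains at most $\varepsilon$ from any strategy. Strategies include all joint deviations in reports and actions. Let $\Pi_\varepsilon(\Y)$ be the supremum of the principal's payoff over these mechanisms, with $\sup\varnothing=-\infty$. Let $\Pi_+=\lim_{\varepsilon\downarrow0}\Pi_\varepsilon$.

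\begin{definition}[Dominance]
$\Y'$ \emph{dominates} $\Y$ if $\Pi_+(\Y')\ge\Pi_+(\Y)$ in every design problem. It \emph{exactly dominates} $\Y$ if $\Pi_0(\Y')\ge\Pi_0(\Y)$ in every design problem.
\end{definition}

\begin{remark}[Scope]
\citet{Ta} allows Borel spaces, uses public recommendations and disclosure, and requires optimality off the equilibrium path. We use finite sets, private communication, and Bayesian Nash incentives. Disclosure is part of the mechanism and takes place through recommendations.
\end{remark}

\section{Concealable Deviations and Secure Garbling}

\subsection{Concealable histories}

Consider agent $i$ under $\Y'$. We may regard him as choosing a \emph{reporting rule} $f_t:Z'_{it}\to Z'_{it}$ just before his signal $s_t$ arrives. His \emph{history} is $h=(x_i,a_i,f,s)$, which unfolds in the order
\[
x_{i0},\ a_{i0},\ f_1,\ s_1,\ a_{i1},\ x_{i1},\ f_2,\ s_2,\ \dots,\ f_T,\ s_T.
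\]
His \emph{moves} are $a_{i0}$, the rules $f_t$, and the actions $x_{it}$ for $t\ge1$. A \emph{plan} $\sigma$ is a causal kernel that generates the moves from the other entries. Thus $\sigma(h)$ is the product of the probabilities of the moves in $h$. A history is honest if $x_i=a_i$ and each $f_t$ is the identity.

A pure strategy in a design problem yields a pure plan once the agent's shocks and side recommendations are fixed. We say that the strategy \emph{generates} the histories in the supports of these plans.

A \emph{transcript} is a pair $(a,m)$, where $m$ lists the reported signals and the principal's own signals. Treat the recommendations $a_1,\dots,a_{T-1}$ as given. The probabilities of a transcript under honesty, and when only $i$ deviates to $\sigma$, are
\begin{align*}
Q(a,m)&=\pi(a_0)\sum_\theta\Y'(\theta,m\giv a),\\
Q_i^\sigma(a,m)&=\sum_{\theta,x_i,f,s:\ f(s)=m_i}\pi(x_{i0},a_{-i,0})\,\sigma(x_i,a_i,f,s)\,\Y'(\theta,(s,m_{-i})\giv x_i,a_{-i}).
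\end{align*}

\begin{definition}[Concealment]
A profile of plans $(\sigma_i)_{i\in N}$ is \emph{concealed} if there are functions $\gamma_i:X_{i0}\to\R_+$ such that
\begin{equation}\label{eq:conceal}
\bigl(Q_i^{\sigma_i}(a,m)-\gamma_i(a_{i0})Q(a,m)\bigr)_{i\in N}\in K^\circ\qquad\text{for all }(a,m).
\end{equation}
A history $h$ of agent $i$ is \emph{concealable} if $\sigma_i(h)>0$ in some concealed profile. Let $C_i$ be the set of these histories.
\end{definition}

Under unrestricted transfers, a concealed plan looks like honest play by an agent whose types have been reweighted. The weights $\gamma_i$ account for screening rents. Under budget balance, a visible deviation is also concealed if any other agent could have caused the same discrepancy.

We use two simple facts. First, the solutions $(\sigma,\gamma)$ of \eqref{eq:conceal} form a convex set that contains honesty with $\gamma=1$. Averaging gives one solution $(\sigma^*,\gamma^*)$ with
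\begin{equation}\label{eq:star}
\operatorname{supp}\sigma_i^*=C_i\quad\text{and}\quad\gamma_i^*\le2\qquad\text{for all }i.
\end{equation}
Second, if no $k\in K$ has $k_i>0$, then $C_i$ contains every history. To see this, take any $\sigma_i$ with $\gamma_i=0$, and let the others be honest with $\gamma_j=1$. In particular, all histories are concealable under bounded fines.

\subsection{Secure garbling}

A \emph{garbling} is a causal kernel $G(z\giv m,a)$. At date $t$ it produces a signal profile $z_t$ of $\Y$ from $m^t$ and $a_0,\dots,a_{t-1}$.

A \emph{simulator} for agent $i$ is a causal kernel $S(s,r\giv v,f,x_i,a_i)$ that he can run under $\Y$. At date $t$ its inputs are his true signals $v^t$, the rules $f^t$, and the entries of $(x_i,a_i)$ dated before $t$. It produces an imitation signal $s_t\in Z'_{it}$ and a report $r_t\in Z_{it}$.

For $h=(x_i,a_i,f,s)$, define
\begin{align*}
H^G(\theta,z,a)&=\sum_m\Y'(\theta,m\giv a)\,G(z\giv m,a),\\
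R_i^G(\theta,z,a_{-i},h)&=\sum_{m_{-i}}\Y'(\theta,(s,m_{-i})\giv x_i,a_{-i})\,G(z\giv(f(s),m_{-i}),a),\\
I_i^S(\theta,z,a_{-i},h)&=\sum_v\Y(\theta,(v,z_{-i})\giv x_i,a_{-i})\,S(s,z_i\giv v,f,x_i,a_i).
\end{align*}
The first describes the garbling under honesty. The second describes a real deviation under $\Y'$, and the third describes its imitation under $\Y$.

\begin{definition}[Secure garbling]
$\Y$ is a \emph{secure garbling} of $\Y'$ if there are a garbling $G$ and simulators $S_i$ such that, for all values of the arguments,
\begin{align}
H^G(\theta,z,a)&=\Y(\theta,z\giv a),\label{eq:H}\\
R_i^G(\theta,z,a_{-i},h)&=I_i^{S_i}(\theta,z,a_{-i},h)\qquad\text{whenever }i\in N,\ h\in C_i.\label{eq:S}
\end{align}
\end{definition}

Both the sets $C_i$ and the existence of $(G,S_1,\dots,S_n)$ can be determined by linear programming. Replication in the sense of \citet{Ta} corresponds to garbling only the principal's evidence, with the trivial simulator $s=v$, $r=f(v)$.

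\section{Characterization of Dominance}

\begin{theorem}[Dominance and Secure Garbling]\label{thm:main}
In the environment of Section~2, fix the payment polyhedron $\Pay$.
\begin{enumerate}
\item \textbf{Sufficiency.} If $\Y$ is a secure garbling of $\Y'$, then $\Pi_{\varepsilon'}(\Y')\ge\Pi_\varepsilon(\Y)$ in every problem whenever $\varepsilon'>\varepsilon\ge0$. Under bounded fines this also holds for $\varepsilon'=\varepsilon$.
\item \textbf{Necessity.} Otherwise, there is a problem in which $\Pi_0(\Y)\ge0$ and $\Pi_\varepsilon(\Y')\le-1+3n\varepsilon$ for all $\varepsilon\ge0$.
\end{enumerate}
Hence $\Y'$ dominates $\Y$ if and only if $\Y$ is a secure garbling of $\Y'$. Under bounded fines, the same condition characterizes exact dominance.
\end{theorem}

\subsection{Proof of sufficiency}

For a mechanism $\Gamma$ under $\Y$, let $\Gamma\circ G$ be the mechanism under $\Y'$ that garbles $m$ by $G$ and gives the result to $\Gamma$. All other messages pass through unchanged.

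\begin{lemma}[Composition]\label{lem:comp}
If \eqref{eq:H} holds, honest play gives the same joint law of outcome and payments in $\Gamma\circ G$ and in $\Gamma$. Suppose also that $R_i^G=I_i^{S_i}$ at every history generated by a pure strategy of $i$ in $\Gamma\circ G$. Then some strategy of $i$ in $\Gamma$ gives the same law as that strategy, when the others are honest.
\end{lemma}

\begin{proof}
In $\Gamma$, let the agent run the given strategy internally. In signal round $t$, he computes the rule $f_t$ that it would use and draws $(s_t,r_t)$ from $S_i$. He reports $r_t$ and passes $s_t$ to the strategy. In all other respects he follows it.

Consider a path listing $(\theta,z,a_{-i},h)$, all shocks and their reports, and all side recommendations and side actions. Its probability in $\Gamma\circ G$ is the product of $R_i^G$, the probabilities of the types and shocks, the conditional probabilities of $\Gamma$'s recommendations, and the indicator that the agents follow their strategies. Its probability in $\Gamma$ is the same product with $I_i^{S_i}$ in place of $R_i^G$. The two agree whenever the indicator is one. For honest play, use the same factorization with $H^G$ and $\Y$.
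\end{proof}

Write $\langle\cdot,\cdot\rangle$ for the sum of the pointwise product of two functions. Let $g_i(\sigma)=\sum_{h\notin C_i}\sigma(h)$.

\begin{lemma}[Costless fines]\label{lem:fines}
There is a map $\varphi$ from transcripts to $K$ such that, for every agent $i$, type $\tau_i$, and plan $\sigma$,
\[
e_i(\tau_i):=\langle\varphi_i,Q\,\one\{a_{i0}=\tau_i\}\rangle=0,\qquad\langle\varphi_i,Q_i^\sigma\rangle\ge g_i(\sigma).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the maximum of $\sum_ig_i(\sigma_i)$ over plans and weights $0\le\gamma_i\le2$, subject to \eqref{eq:conceal}. This linear program is feasible and bounded. Duality gives multipliers $\varphi(a,m)\in K^{\circ\circ}=K$ such that
\[
\sum_i\Bigl[g_i(\sigma_i)-\langle\varphi_i,Q_i^{\sigma_i}\rangle+\sum_{\tau_i}\gamma_i(\tau_i)e_i(\tau_i)\Bigr]\le\nu
\]
for all plans and all such weights. First take every plan honest and $\gamma_i=1+\operatorname{sign}e_i$. Then take $\gamma=1$ and every plan but one honest. We obtain
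\begin{equation}\label{eq:dual}
\sum_{i,\tau_i}|e_i(\tau_i)|\le\nu,\qquad\langle\varphi_i,Q_i^\sigma-Q\rangle\ge g_i(\sigma)-\nu.
\end{equation}
By the definition of $C_i$, we have $\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\Gamma$ be $\varepsilon$-feasible under $\Y$. Under bounded fines, \eqref{eq:S} holds at every history. By Lemma~\ref{lem:comp}, $\Gamma\circ G$ is then $\varepsilon$-feasible and has the same payoff. The comparison holds type by type, because types are part of the outcome.

For general $\Pay$, fix $\eta\in(0,1)$. The principal secretly chooses to run $\Gamma\circ G$ with probability $1-\eta$ and an audit with probability $\eta$. In the audit, all recommendations are independent and uniform. The audit payment is $(Ln_A/\eta)\varphi(a,m)\in K$, where $n_A$ is the number of sequences $(a_1,\dots,a_{T-1})$ and $L>0$ is chosen below. Every honest type pays zero in expectation in the audit.

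Consider a pure strategy of $i$ that is honest for all types but one. Average its plans over shocks and uniform side recommendations to obtain a plan $\sigma$. The audit contributes $L\langle\varphi_i,Q_i^\sigma\rangle\ge Lg_i(\sigma)$ to his expected payment.

If $g_i(\sigma)=0$, the strategy generates only histories in $C_i$, and Lemma~\ref{lem:comp} applies. The deviating type gains at most $\varepsilon+2\eta U$, where $U=\max_j\|u_j\|_\infty$. Otherwise $g_i(\sigma)\ge\zeta$ for a constant $\zeta>0$, since there are finitely many pure strategies. A large $L$ makes all such strategies unprofitable.

Each honest type receives at least $-\varepsilon-\eta U$. The principal receives at least $1-\eta$ times her payoff from $\Gamma$, less $\eta U$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\subsection{Proof of necessity}

The problem that we construct asks the principal to produce the signals of $\Y$. Each agent may secretly buy a lottery ticket whose prize depends on her output. The ticket is never profitable under $\Y$. Under $\Y'$, either her output is poor or the tickets generate rents that fines cannot remove.

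\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Write $\Pay$ as the sum of $K$ and a polytope contained in $[-b,b]^n$. Fix $(\sigma^*,\gamma^*)$ as in \eqref{eq:star}.

\medskip\noindent\textbf{Step 1: Separation.}
The differences between the two sides of \eqref{eq:H} and \eqref{eq:S} are affine in $(G,S_1,\dots,S_n)$. They range over a compact convex set that does not contain zero. Hence there are functions $w_0(\theta,z,a)$ and $w_i(\theta,z,a_{-i},h)$, with $w_i=0$ for $h\notin C_i$, such that
\[
\langle w_0,H^G-\Y\rangle+\sum_i\langle w_i,R_i^G-I_i^{S_i}\rangle\ge3nb+1\qquad\text{for all }G,S_1,\dots,S_n.
\]
We may assume $w_i\ge0$ for $i\in N$. Indeed, for fixed true types and recommendations, both $\sigma_i^*R_i^G$ and $\sigma_i^*I_i^S$ are probability distributions over the remaining variables. Adding a large multiple of $\sigma_i^*(h)$ to $w_i$ therefore leaves the inequality unchanged.

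Call $\rho=(x_{i0},a_{i0},f_1)$ the \emph{root} of $h$, and let $\one_\rho$ indicate that the root is $\rho$. Set
\[
q_i(\rho)=\max_S\langle w_i\one_\rho,I_i^S\rangle,\qquad\Delta_i(G)=\langle w_i,R_i^G\rangle-\sum_\rho q_i(\rho).
\]
A simulator sees the root before producing any output, so one simulator attains all these maxima. Thus
\begin{equation}\label{eq:sep}
\langle w_0,H^G-\Y\rangle+\sum_i\Delta_i(G)\ge3nb+1\qquad\text{for all }G.
\end{equation}

Define a \emph{test plan} $\sigma_i^\dagger$ as follows. At each move, draw an instruction uniformly from the available moves. Follow it if the resulting partial history extends to a member of $C_i$. Otherwise make a fixed move with that property. Such a move exists because $C_i$ is the support of a plan. The test plan is supported in $C_i$. Hence, for a small common $\kappa\in(0,1)$, there are plans $\sigma_i''$ with
\begin{equation}\label{eq:mix}
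\sigma_i^*=\kappa\sigma_i^\dagger+(1-\kappa)\sigma_i''.
\end{equation}

\medskip\noindent\textbf{Step 2: The problem.}
All shocks are uniform. In action round $t\ge1$, the principal observes a target action profile $\alpha_t$, and agent $i$ observes an instruction $\bar x_{it}\in X_{it}$. In action round $t\ge0$, agent $i$ also observes an instructed reporting rule $\bar f_{i,t+1}$ on $Z'_{i,t+1}$.

The principal's side actions are a type profile $d_0$ in action round $0$ and a signal profile $d_t$ of $\Y$ in signal round $t$. Agent $i$'s side actions are a purchase decision $\ell_i\in\{0,1\}$ in action round $0$ and an entry $\bar s_{it}\in Z'_{it}$ in signal round $t$.

Write $d=(d_1,\dots,d_T)$ and $\bar h_i=((\tau_i,\bar x_i),(d_{i0},\alpha_i),\bar f_i,\bar s_i)$. Let $\Pr$ denote the exogenous probability of types and shocks. The ticket pays a prize less a price:
\[
B_i=\frac{w_i(\theta,d,(\tau_{-i},\alpha_{-i}),\bar h_i)}{\Pr(\tau,\alpha,\bar x_i,\bar f_i)}\,\one\{x_{it}=\bar x_{it}\text{ for all }t\ge1\}-\frac{q_i(\tau_i,d_{i0},\bar f_{i1})}{\Pr(\tau_i,\bar f_{i1})}.
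\]
Let $W_j$ be the event that $x_{jt}\ne\alpha_{jt}$ for some $t\ge1$. Let $F$ be the event that $d_0\ne\tau$, or some $W_j$ occurs, or some $\ell_i=1$. With constants $L$ and $M$ chosen below, payoffs are
\[
u_i=\frac{|X_{i0}|}{\kappa}\,\ell_iB_i+L\sum_{j\ne i}\one_{W_j},\qquad
u_0=\langle w_0,\Y\rangle-\frac{w_0(\theta,d,(\tau,\alpha))}{\Pr(\tau,\alpha)}-M\one_F.
\]
The sum over $j\ne i$ includes the principal.

\medskip\noindent\textbf{Step 3: The value under $\Y$.}
Let the principal set $d_0=a_0$ and set $d_t$ equal to the reported signal profile, including her own signal. She recommends $a_t=\alpha_t$, $\ell_i=0$, and constant entries $\bar s_{it}$. She charges nothing. Under honesty, every agent receives zero and she receives zero in expectation.

A deviator cannot cause $W_j$ for $j\ne i$, so he can gain only from his ticket. Fix $(\tau_i,\bar f_{i1})$ and a pure strategy that buys the ticket there. His type report determines a root $\rho$. Since $w_i\ge0$, he loses nothing by always taking the action $\bar x_{it}$. His entries $\bar s_{it}$ and signal reports then define a simulator $S$.

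On the event with this $(\tau_i,\bar f_{i1})$, the prize contributes $\langle w_i\one_\rho,I_i^S\rangle$ to the expectation of $B_i$. The price subtracts $q_i(\rho)$, which is at least as large. The mechanism is therefore $0$-feasible, and $\Pi_0(\Y)\ge0$.

\medskip\noindent\textbf{Step 4: A garbling and $n$ deviations under $\Y'$.}
Let $\Gamma$ be $\varepsilon$-feasible under $\Y'$. Write $\Prob,\E$ for honest play, and let $\delta=\Prob(F)$.

Define a garbling $G$ by running $\Gamma$ internally. Give it $a_0$ as the type reports, $a_t$ as the target $\alpha_t$, and $m$ as the signal reports and the principal's signals. Give it independent uniform draws as the agents' shock reports. Output its side actions $d_1,\dots,d_T$ and ignore its other recommendations. This kernel is causal, because $d_t$ is chosen before $\alpha_t$ arrives.

Consider the following deviation of agent $i$. He replaces all his shock reports by independent uniform draws and ignores side recommendations. He then chooses between two branches.
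\begin{itemize}
\item With probability $\kappa$, he plays $\sigma_i^\dagger$. His instructions are his true shocks and, for the type report, a private uniform draw $\bar a_{i0}$. He buys the ticket exactly when $a_{i0}=\bar a_{i0}$. He enters his true signals as $\bar s_i$.
\item With probability $1-\kappa$, he plays $\sigma_i''$ and does not buy.
\end{itemize}
Write $\Prob_i,\E_i$ for this unilateral deviation. By \eqref{eq:mix}, its plan is $\sigma_i^*$.

Let $o$ be a record with transcript $(a,m)$. Let $\lambda(o)\ge0$ be the product of the probabilities of its targets and shock reports and the conditional probabilities of its recommendations. Then $\Prob(o)=\lambda(o)Q(a,m)$ and $\Prob_i(o)=\lambda(o)Q_i^{\sigma_i^*}(a,m)$. Hence
\begin{equation}\label{eq:record}
\bigl(\Prob_i(o)-\gamma_i^*(a_{i0})\Prob(o)\bigr)_{i\in N}\in K^\circ\qquad\text{for every record }o.
\end{equation}
Take the inner product with $p(o)$ and sum over $o$. The component of $p(o)$ in $K$ contributes at most zero, and the other component lies in $[-b,b]^n$. Since $\gamma_i^*\le2$,
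\begin{equation}\label{eq:pay}
\sum_i\E_i[p_i]\le\sum_i\E[\gamma_i^*(\tau_i)p_i]+3nb.
\end{equation}

\medskip\noindent\textbf{Step 5: What the deviations earn.}
Couple the first branch of $i$'s deviation with an auxiliary process that uses the same random draws. In that process, each party $j$ is handed $\alpha_{jt}$ in place of the recommendation $a_{jt}$, and the ticket is evaluated at $a_{i0}$ in place of $d_{i0}$.

In the auxiliary process, $\Gamma$ acts as $G$. If the agent buys and $\bar h_i\in C_i$, he has followed every instruction. The probability that he buys and that $(\theta,d,(\tau_{-i},\alpha_{-i}),\bar h_i)$ takes a given value with $\bar h_i\in C_i$ is therefore
\[
\frac{\Pr(\tau,\alpha,\bar x_i,\bar f_i)}{|X_{i0}|}\,R_i^G(\theta,d,(\tau_{-i},\alpha_{-i}),\bar h_i).
\]
Each root with $q_i(\rho)\ne0$ extends to a member of $C_i$. He buys at such a root with probability $\Pr(\tau_i,\bar f_{i1})/|X_{i0}|$. Thus $\ell_iB_i$ has expectation $\Delta_i(G)/|X_{i0}|$ in the auxiliary process.

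The ticket can have a different value in the actual process only on the events
\[
F_*=\{d_0\ne a_0\},\qquad F_j=\{a_{jt}\ne\alpha_{jt}\text{ for some }t\ge1\},\quad j=0,\dots,n.
\]
These are sets of records, and each has probability at most $\delta$ under honesty. Let $\beta=\sum_{i\in N}\sum_{j\ne i}\Prob_i(F_j)$. We bound the three kinds of events in turn.
\begin{itemize}
\item The event $F_*$ is decided in action round $0$. Full support gives $\Prob_i(F_*)\le\delta/\min\pi$.
\item For $j\ne i$, we have $\Prob_i(F_j)\le\beta$. Moreover, $F_j=W_j$ under $\Prob_i$.
\item For $F_i$, suppose first that no $k\in K$ has $k_i>0$. Then $C_i$ contains every history. The test plan ignores recommendations, so $F_i$ alone causes no difference. Otherwise, fix $k\in K$ with $k_i=1$. Sum \eqref{eq:record} over $F_i$ and take the inner product with $k$. This gives
\[
\Prob_i(F_i)\le\sum_{j\in N\setminus\{i\}}|k_j|\,\Prob_j(F_i)+2\|k\|_1\delta\le\|k\|_1(\beta+2\delta).
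\]
\end{itemize}
The tickets are bounded. Hence there is a constant $A$, independent of $\Gamma,\varepsilon,L,M$, such that $\sum_i\E_i[u_i]\ge\sum_i\Delta_i(G)-A(\delta+\beta)+L\beta$. Set $L=A$. Then
\begin{equation}\label{eq:earn}
\sum_i\E_i[u_i]\ge\sum_i\Delta_i(G)-A\delta.
\end{equation}

\medskip\noindent\textbf{Step 6: The value under $\Y'$.}
Below, the constants in $O(\delta)$ do not depend on $\Gamma$, $\varepsilon$, or $M$. Each agent's $u_i$ vanishes outside $F$. Participation and incentive compatibility therefore give
\[
\E[\gamma_i^*(\tau_i)p_i]\le O(\delta)+2\varepsilon,\qquad
\E[p_i]\le\E_i[p_i]-\E_i[u_i]+O(\delta)+\varepsilon.
\]
Combining these with \eqref{eq:pay} and \eqref{eq:earn},
\[
\sum_i\E[p_i]\le3nb-\sum_i\Delta_i(G)+O(\delta)+3n\varepsilon.
\]
Outside $F$, honest play coincides with the process in which all parties take the target actions. In that process, $(\tau,\alpha,\theta,d)$ has probability $\Pr(\tau,\alpha)H^G(\theta,d,(\tau,\alpha))$. Hence
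\[
\E[u_0]\le-\langle w_0,H^G-\Y\rangle+O(\delta)-M\delta.
\]
Add the last two inequalities and use \eqref{eq:sep}. The principal's payoff is at most $-1+3n\varepsilon+O(\delta)-M\delta$. Choosing $M$ large proves the claim.
\end{proof}

The theorem shows that the order depends on $\Pay$ only through its recession cone. The absence of transfers, limited liability, and every finite cap on fines give the same order. Enlarging the cone shrinks the sets $C_i$ and so preserves every comparison.

\begin{remark}[The role of slack]
With unrestricted transfers, slack cannot always be removed. Let one agent choose an action in $\{1,2,3\}$ while the principal chooses an inspection $c\in\{0,1\}$. Under $\Y$, she learns whether he chose $3$. Under $\Y'$, she learns this only if $c=1$. Concealable deviations only exchange actions $1$ and $2$, so $\Y$ is a secure garbling of $\Y'$.

Let the three actions give him $0$, $c$, and $1$. Let her receive $10$ from action $1$ and zero otherwise. Then $\Pi_0(\Y)=10$. Under $\Y'$, an agent told to take action $1$ prefers action $2$ if inspection has positive probability, and action $3$ otherwise. Neither deviation is detected, so $\Pi_0(\Y')\le1$.
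\end{remark}

\section{Joint and Individual Informativeness}

Call $\Y$ a \emph{two-sided garbling} of $\Y'$ if there are a garbling $G$ and causal kernels $D_i$ such that, for every agent $i$ and all $(\theta,z,s,a)$,
\begin{equation}\label{eq:two}
\sum_{m_{-i}}\Y'(\theta,(s,m_{-i})\giv a)\,G(z\giv(s,m_{-i}),a)=\Y(\theta,z\giv a)\,D_i(s\giv z_i,a_i).
\end{equation}
Under the coupling $\Y'G$, the pooled signals of $\Y$ are a garbling of those of $\Y'$. Under the same coupling, each agent's signal in $\Y'$ is a garbling of his signal in $\Y$. It tells him nothing further about the states or the others' signals in $\Y$. No deviation appears in \eqref{eq:two}.

Call $\Y'$ \emph{identified} if the following holds for every agent $i$, date $t$, sequence $a_0,\dots,a_{t-1}$, and signal history $m^{t-1}$ that is possible under that sequence. Replace $a_{i,t-1}$ by $\xi\in X_{i,t-1}$, and let $P_\xi$ be the resulting law of the date-$t$ signals conditional on $m^{t-1}$. Then the vectors
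\[
\bigl(P_\xi(s,m_{-i,t})\bigr)_{m_{-i,t}},\qquad(\xi,s)\in X_{i,t-1}\times Z'_{it},
\]
are linearly independent. If $|Z'_{-i,t}|\ge|X_{i,t-1}|\,|Z'_{it}|$ for all $i,t$, almost every technology is identified, since failure requires a nonzero polynomial in the kernel entries to vanish.

\begin{theorem}[More Information Jointly, Less Individually]\label{thm:two}
\leavevmode
\begin{enumerate}
\item For every $\Pay$, if $\Y'$ dominates $\Y$, then $\Y$ is a two-sided garbling of $\Y'$.
\item If transfers are unrestricted and $\Y'$ is identified, then dominance, exact dominance, and two-sided garbling are equivalent.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (1).} Take $(G,S_1,\dots,S_n)$ from Theorem~\ref{thm:main}. A simulator may misreport even at honest histories. We remove this feature by modifying $G$.

Fix $a_i$, and write $S_i(s,r\mid v)$ for the simulator at honest histories. Let $S_i(s\mid v)$ and $J_i(r\mid v)$ be its two marginals. For fixed $(\theta,z_{-i},a_{-i})$, put $y(v)=\Y(\theta,(v,z_{-i})\giv a)$. Summing \eqref{eq:S} over $s$ and using \eqref{eq:H} gives $yJ_i=y$.

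Let $\bar J_i$ be the Ces\`aro limit of the powers of the stochastic matrix $J_i$. It is a causal kernel with inputs $(v,a_i)$, and $y\bar J_i=y$. The invariant measure $y$ is supported on the recurrent classes of $J_i$. On each class it is proportional to the stationary law, which is the row of $\bar J_i$ at every state of that class. Hence
\[
\bar J_i(\cdot\mid r)=\bar J_i(\cdot\mid v)\ \text{ if }y(v)J_i(r\mid v)>0,\qquad y(v)\bar J_i(r\mid v)=y(r)\bar J_i(v\mid r).
\]

Follow $G$ by independent applications of $\bar J_j$ to each agent's component. For this new garbling, the left side of \eqref{eq:two} is obtained by applying these kernels to $R_i^G=I_i^{S_i}$. The kernels with $j\ne i$ change nothing, because they leave $\Y$ invariant. Applying $\bar J_i$ gives
\[
\sum_{v,r}y(v)S_i(s,r\mid v)\bar J_i(z_i\mid r)=\sum_vy(v)S_i(s\mid v)\bar J_i(z_i\mid v)=y(z_i)\sum_v\bar J_i(v\mid z_i)S_i(s\mid v).
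\]
The last sum is a causal kernel $D_i(s\giv z_i,a_i)$, as required.

\textbf{Part (2).} Exact dominance implies dominance by Theorem~\ref{thm:main}. It remains to show that \eqref{eq:two} implies exact dominance. Summing \eqref{eq:two} over $s$ gives \eqref{eq:H}. The simulator that reports $v$ and draws $s$ from $D_i$ gives \eqref{eq:S} at honest histories. Let $\Gamma$ be $0$-feasible under $\Y$. We add fines to $\Gamma\circ G$.

By linear independence, there are functions $\psi_{it}(a_0,\dots,a_{t-1},m^t)$ such that, at every possible $m^{t-1}$,
\[
\sum_{m_{-i,t}}P_\xi(s,m_{-i,t})\,\psi_{it}(a_0,\dots,a_{t-1},m^t)=\one\{(\xi,s)\ne(a_{i,t-1},m_{it})\}
\]
for all $(\xi,s)$ and $m_{it}$. Set $\psi_{it}=0$ elsewhere. Say that $i$ \emph{cheats at step $t$} if $x_{i,t-1}\ne a_{i,t-1}$ or he misreports $s_t$. Suppose that he almost surely does not cheat before step $t$. Then the expectation of $\psi_{it}$ is the expected number of signals $s$ with $(x_{i,t-1},s)\ne(a_{i,t-1},f_t(s))$. Every $s$ has positive conditional probability. This expectation is therefore positive if he cheats at step $t$ with positive probability, and zero otherwise.

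Charge $i$ the additional amount $\sum_tL_t\psi_{it}$. Every honest type pays zero in expectation. There are finitely many pure strategies. Choose $L_T$, then $L_{T-1}$, and so on, so large that every strategy whose first possible cheating is at step $t$ is unprofitable. A strategy that almost surely never cheats can be changed on null events so that it generates only honest histories. It is unprofitable by Lemma~\ref{lem:comp}. The new mechanism is thus $0$-feasible and has the same payoff as $\Gamma$.
\end{proof}

The two requirements in \eqref{eq:two} pull in opposite directions. With conditionally independent signals and fixed evidence, they leave no room for improvement.

\begin{corollary}[Conditionally independent signals]
Let $T=1$, with no private types and a common full-support distribution of the state. Suppose that, in both technologies, all parties' signals are independent and have full support conditional on the state. Suppose also that the principal's experiment is the same. If $\Y'$ dominates $\Y$ for some $\Pay$, then each agent's two experiments are Blackwell equivalent.
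\end{corollary}

\begin{proof}
Fix two states and consider the Kullback--Leibler divergence between the corresponding signal laws. By \eqref{eq:two}, it is weakly smaller under $\Y'$ for each agent and weakly larger for the pooled signal. It is additive across parties, so equality holds for each agent. A garbling that preserves this divergence for every pair of states is sufficient \citep{KL51}.
\end{proof}

\section{Applications and an Extension}

Call a history $h$ \emph{possible} if $\Y'(\theta,(s,m_{-i})\giv x_i,a_{-i})>0$ for some $(\theta,m_{-i},a_{-i})$.

\subsection{When hidden actions are costless}

\citet{Ta} measures the cost of hidden actions by the gain from making them contractible. The next result determines when observing the actions that drive the technology is worthless in every problem.

\begin{corollary}[Worthless monitoring]
Let transfers be unrestricted. Obtain $\Y$ from $\Y'$ by adding $x_t$ to the principal's date-$(t+1)$ signal for each $1\le t<T$. Then $\Y'$ dominates $\Y$ if and only if every possible concealable history has $x_{it}=a_{it}$ for all $t\ge1$.
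\end{corollary}

\begin{proof}
If the condition holds, let $G$ append the recommended actions to $m$, and use the trivial simulators. Then \eqref{eq:H} holds, and \eqref{eq:S} holds at possible concealable histories. At impossible histories both sides vanish.

Conversely, take a secure garbling $G$ and a possible $h\in C_i$. It leads to a transcript $(a,m)$ with $Q_i^{\sigma_i^*}(a,m)>0$, and hence $Q(a,m)>0$. By \eqref{eq:H}, at this transcript $G$ must output the recommended actions as the observed ones. But $I_i^{S_i}$ is positive only where the observed actions are the true ones. Equation \eqref{eq:S} forces the two to agree.
\end{proof}

\subsection{Replacing evidence by unverifiable signals}\label{sec:soft}

Call a technology \emph{soft} if the principal receives no signal from it. Call two technologies \emph{equivalent} if each dominates the other.

\begin{theorem}[Two, Three, or Four Agents]\label{thm:soft}
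Let $n^*=2$ under unrestricted transfers, $n^*=3$ under budget balance, and $n^*=4$ under bounded fines.
\begin{enumerate}
\item If $n\ge n^*$, every technology is equivalent to a soft technology.
\item If $n<n^*$, no soft technology dominates the one-date technology, without private types, in which only the principal observes a fair binary state.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (1).} Label the values of the principal's signals in $\Y$ by $y\in\{1,\dots,q\}$. Obtain $\Y'$ by replacing her signal at each date with shares given to agents, using fresh randomness.

Under bounded fines, agent $i\le4$ receives $y+i\omega$, where $\omega$ is uniform in a prime field with more than $\max(q,4)$ elements. Two distinct lines agree at no more than one point. Thus $y$ can be recovered when one share is false.

In the other two cases, work modulo $2\cdot4^q$. Agent $1$ receives a uniform residue $\omega$. Agent $2$ receives $\omega+c$, where $c$ is uniform on $\{2^{2y-1},2^{2y}\}$. The differences between distinct elements of $\Lambda=\{2,4,\dots,2^{2q}\}$ are all distinct. A false share therefore moves at least one of the two possible values of $c$ outside $\Lambda$.

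Consider a transcript in which the reported shares differ by a residue outside $\Lambda$. There $Q=0$, and $Q_j^\sigma=0$ for $j\ge3$. The cone $K$ contains a vector with $k_1=k_2=1$. So \eqref{eq:conceal} forces $Q_1^{\sigma_1}=Q_2^{\sigma_2}=0$ at this transcript. Hence no possible concealable history misreports a share.

In both constructions, each share alone is uniform and independent of $y$. Let $G$ decode $y$ and pass on the original signals. Let each simulator add a uniform share, if the agent holds one, to his true signal. It applies $f_t$ and reports the original-signal component. Then \eqref{eq:H} holds. Equation \eqref{eq:S} holds at possible concealable histories because decoding is correct there, and both sides vanish at impossible ones.

For the reverse comparison, let the garbling draw the shares from the principal's evidence. The simulator outputs the agent's original signal, applies $f_t$ to it, and reports his share truthfully. Then \eqref{eq:H} holds and \eqref{eq:S} holds at every history. Theorem~\ref{thm:main} gives equivalence.

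\textbf{Part (2).} Suppose that a soft $\Y'$ dominates this technology, and take a secure garbling $G$. By \eqref{eq:H}, $G$ recovers the state from honest reports. By \eqref{eq:S} at honest histories, each agent's signal is independent of the state. For $n=1$ this is a contradiction.

In the remaining cases, every constant report of a possible signal is concealable. This is immediate under bounded fines. Under budget balance with $n=2$, let each plan report an independent draw from that agent's marginal signal law. Either deviation produces the product of the marginals, so \eqref{eq:conceal} holds with $\gamma=0$. By \eqref{eq:S}, $G$ recovers the state after any such unilateral report.

Choose a signal profile $m$ possible in state $0$. Since agent $1$'s signal is independent of the state, some $m'$ possible in state $1$ has $m'_1=m_1$. If $n=2$, agent $2$ can turn $m$ into $m'$. If $n=3$, the profile $(m_1,m_2,m'_3)$ is within one report of both $m$ and $m'$. In either case $G$ must output both states with certainty at one profile, a contradiction.
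\end{proof}

Thus replication of private signals is far from necessary for dominance. A technology can be equivalent to one that gives the agents different signals and gives the principal none.

\subsection{Infinite horizon}\label{sec:infinite}

Let $T=\infty$, with finite sets in each round. Require payoffs to be continuous in the product topology, as discounted sums of uniformly bounded period payoffs are. Require each mechanism to settle payments by a finite date of its choosing.

A profile is now concealed if \eqref{eq:conceal} holds, with the same $\gamma$, for every finite truncation. Let $C_i^t$ be the set of $t$-date histories with positive weight in some such profile. Secure garbling means that \eqref{eq:H} and \eqref{eq:S} hold for every truncation $t$, with $C_i^t$ in place of $C_i$.

\begin{theorem}[Infinite Horizon]
Under these conventions, $\Y'$ dominates $\Y$ if and only if $\Y$ is a secure garbling of $\Y'$.
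\end{theorem}

\begin{proof}
\textbf{Necessity.} A solution for $t+1$ dates restricts to one for $t$ dates: extend a history in $C_i^t$ by moves of a concealed plan, and sum over the next state and signals. By compactness of the product of the kernel simplices, the absence of a secure garbling implies that the equations have no solution for some $t$.

Build the problem of Theorem~\ref{thm:main}(2) on the first $t$ dates. Use a concealed profile $\sigma^*$ with $\gamma^*\le2$ whose $t$-date supports are the sets $C_i^t$. After date $t$, each deviator continues according to $\sigma_i^*$. Then \eqref{eq:record} holds for records of every finite length. The bound \eqref{eq:pay} does not depend on the settlement date, and the rest of the proof is unchanged.

\textbf{Sufficiency.} Fix an $\varepsilon$-feasible $\Gamma$ under $\Y$. Continuous payoffs are uniformly approximated by functions of finitely many dates. At an arbitrarily small cost in slack and payoff, we may thus assume that payoffs and $\Gamma$'s payments depend only on the first $t$ dates. Define $g_i$ using $C_i^t$.

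For $t'\ge t$, let $\nu(t')$ be the value of the program in Lemma~\ref{lem:fines} with \eqref{eq:conceal} imposed on $t'$-date transcripts. Viewed as sets of infinite plans and weights, the feasible sets are compact and decreasing. Their intersection consists of concealed profiles. Hence $\nu(t')\downarrow0$.

Use the mechanism from the proof of Theorem~\ref{thm:main}(1), with the audit lasting until $t'$. By \eqref{eq:dual}, honest expected fines total at most $L\nu(t')$ in absolute value. A deviation raises the expected fine by at least $L(g_i(\sigma)-\nu(t'))$. The constants $\zeta$ and $L$ depend only on the first $t$ dates. The earlier argument therefore applies with additional slack and payoff loss at most $L\nu(t')/\min\pi$, which tends to zero.
\end{proof}

\section{Conclusion}

For finite technologies, with Bayesian incentives and vanishing slack, secure garbling is necessary and sufficient for one technology to be at least as valuable as another in all design problems. Payments matter only by determining which deviations the garbling must withstand. Under bounded fines it must withstand all of them. Under unrestricted transfers and identification, it need only ensure that no honest agent learns too much.

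We have characterized exact dominance in those two cases only. In other cases secure garbling is necessary for exact dominance but need not be sufficient. Characterizations for Borel spaces, and for refinements that restrict off-path beliefs, remain open.

\end{document}
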